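# The Price of Corruption in Offline and Online RLHF/DPO Alignment with Repeated Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO) minimize losses on preference labels, a fraction $\epsilon$ of which may be corrupted. Existing guarantees that cover corruption, overoptimization and verbosity together leave an error of order $\sqrt\epsilon$, however much data is collected. We show that this error is governed by the number $m$ of votes collected on each comparison. For bounded rewards, coverage coefficient $C$ and weak KL regularization, the best error attainable by loss minimization is
$$\Theta\big(C\epsilon+\sqrt{C\epsilon}\;m^{-1/4}\big),$$
both offline and online. Our DPO-Vote algorithms attain this error for convex reward classes against an adaptive adversary. They use a convex loss that has no tuning parameter and equals the DPO loss when $m=1$. Our lower bound holds for every sample size. It applies to every learner that accesses the reward class through an optimizer returning local minima, even with exponentially many adaptively chosen objectives. For linear rewards, we obtain the same bound, up to a logarithm, against statistical query algorithms with subquadratic sample size. We also determine the dependence on the KL coefficient, up to a factor $\log C$.

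## 1 Introduction

RLHF (Ouyang et al., 2022) and DPO (Rafailov et al., 2023) align a large language model (LLM) using comparisons between pairs of responses. Chen et al. (2025) proposed RLHF-COV and DPO-COV to handle three weaknesses of these methods within one objective. We recall the three below.

**Corruption.** Some labels are wrong, and the errors may target particular prompts. Following Bukharin et al. (2024), DPO-COV fits an $\ell_1$-penalized noise variable to each comparison. Its generalization error contains the term $\sqrt{\|\xi^*\|_1/N}$, where $\xi^*$ is the true noise and $N$ is the sample size. This term is of order $\sqrt\epsilon$ when a fraction $\epsilon$ of the comparisons carry noise of constant size. Weng et al. (2026) obtain error linear in $\epsilon$ when each label is replaced independently with probability $\epsilon$, and list adaptive corruption with general function classes as open. For linear rewards under adaptive corruption, Mandal et al. (2024) obtain nearly linear error under uniform feature coverage, and $\sqrt\epsilon$ or worse under weaker coverage.

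**Overoptimization.** A policy may exploit reward errors on responses that the data does not cover. Offline methods counter this by pessimism (Liu et al., 2024; Cen et al., 2024), and online methods by exploration (Xie et al., 2024). Coverage also determines how much harm a corrupted label can do.

**Verbosity.** Learned rewards tend to favor long responses. A length penalty offsets this bias (Park et al., 2024), and Chen et al. (2025) include the penalty in the generalization error. We use their criterion throughout.

**Our Motivation.** For rewards in $[0,R]$, the theorems of Chen et al. (2025) require a noise penalty $\lambda\ge\sigma(R)$, where $\sigma$ is the sigmoid. Their fitted noise is zero if $\lambda\geq 1$, and otherwise has magnitude $[\log(1/\lambda-1)-u]_+$ at reward margin $u\in[-R,R]$. It therefore vanishes throughout the range that their theorems cover. Their $\sqrt\epsilon$ rate is thus a rate for the ordinary logistic loss, which leaves the following question.

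> **Q:** *How small can the effect of corruption be made by any RLHF or DPO method based on loss minimization, and what data and objective achieve this?*

### 1.1 Our Contributions

Suppose each comparison receives $m$ votes, and let $\beta$ be the KL coefficient. For fixed $R$, we show that the error remaining as $N\to\infty$ is of order
$$C\epsilon+\min\Big\{\frac{\sqrt{C\epsilon}}{m^{1/4}},\ \frac{C\epsilon}{\beta\sqrt m}\Big\}.\tag{1}$$

- **Algorithms.** Theorem 1 attains the $\beta$-free part of (1) with one pessimistic DPO-type objective under single-policy coverage. Theorem 2 attains all of (1), online under coverability and offline with a known behavior policy. The corruption terms do not depend on the complexity of the reward class.
- **Lower bound for loss minimization.** Theorem 3 matches (1), except for a factor $\log C$ in the term containing $\beta$. It allows any loss and any adaptive sequence of training runs, including filtering, reweighting and ensembling.
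- **Lower bound for linear rewards.** Theorem 4 matches (1) for $C=2$, up to a logarithm, against statistical query algorithms that know the reward class.

Consequently, with one vote per comparison and small $\beta$, no choice of loss removes the square root in this model. Error $O(C\epsilon)$ is attainable with $m\approx\max\{\beta,C\epsilon\}^{-2}$ votes per comparison, and this many are needed up to logarithms.

Repeated labels are known to improve consistency under misspecification (Cheng et al., 2022; Cheng and Duchi, 2025) and identifiability under user heterogeneity (Aiyer and Shao, 2026). To our knowledge, neither side of the trade-off (1) between votes and adversarial corruption was known.

## 2 Preliminaries

**Length-regularized RLHF.** Prompts $x\in\mathcal X$ follow a distribution $\rho$. Responses $a$ lie in a finite set $\mathcal A$ and have length $|a|$. Fix $\beta>0$, a length penalty $\omega\ge0$, and a reference policy $\pi_{\rm ref}$ with full support. Given a baseline policy $\pi_{\rm base}$, define
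$$V(\pi,r)=\mathbb E_{x\sim\rho,\,a\sim\pi,\,a'\sim\pi_{\rm base}}\big[r(x,a)-\omega|a|-r(x,a')+\omega|a'|\big]-\beta\,\mathbb E_{x\sim\rho}{\rm KL}\big[\pi(\cdot|x)\|\pi_{\rm ref}(\cdot|x)\big].$$
Its maximizer over $\pi$ is $\pi_r(a|x)\propto\pi_{\rm ref}(a|x)\exp[(r(x,a)-\omega|a|)/\beta]$, and
$$V(\pi_r,r)-V(\pi,r)=\beta\,\mathbb E_{x}{\rm KL}[\pi\|\pi_r],\qquad V(\pi_r,r)=-\beta\,\mathbb E_{x,\,a'\sim\pi_{\rm base}}\log\frac{\pi_r(a'|x)}{\pi_{\rm ref}(a'|x)}.\tag{2}$$
Let $r^*$ be the true reward and $J(\pi)=V(\pi,r^*)$. Up to an additive constant, $J$ is the criterion of Chen et al. (2025). The generalization error is ${\rm Gap}(\pi)=J(\pi_{r^*})-J(\pi)$.

**Assumption 1 (Reward class).** The class $\mathcal R$ is convex, is compact in the supremum norm, and contains $r^*$. Its members take values in $[0,R]$.

**Notation.** Let $\Pi_{\mathcal R}=\{\pi_r:r\in\mathcal R\}$ and $\kappa=3+e^R$, so that $\sigma'\ge1/\kappa$ on $[-R,R]$ and $2R\le\kappa$. For a comparison $z=(x,a,a')$, write $\Delta_r(z)=r(x,a)-r(x,a')$. Let $P_u$ be the binomial law with $m$ trials and success probability $\sigma(u)$. Inequalities between policies are pointwise.

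## 3 Our Offline DPO-Vote Algorithm

### 3.1 Our Offline RLHF-Vote Objective

**Offline Data with Corrupted Votes.**

**Assumption 2.** The comparisons $z_i=(x_i,a_i,a_i')$, $i=1,\dots,N$, are i.i.d. Here $x_i\sim\rho$, and $a_i\sim\pi_b(\cdot|x_i)$ and $a_i'\sim\pi_{\rm base}(\cdot|x_i)$ are drawn independently. The clean numbers of votes for $a_i$ are independent draws $y_i^\circ\sim P_{\Delta_{r^*}(z_i)}$. An adversary who sees $r^*$ and all the data reports counts $y_i\in\{0,\dots,m\}$ with
$$\sum_{i=1}^N|y_i-y_i^\circ|\le\epsilon mN.$$

The usual offline setting has $\pi_{\rm base}=\pi_b$. The adversary may flip any $\epsilon$ fraction of the votes, and in particular may rewrite $\epsilon N$ comparisons entirely. A logit shift $\xi_i^*$, as in Chen et al. (2025), can be coupled to change each vote with probability at most $|\xi_i^*|/4$. Their model therefore corresponds to $\epsilon\approx\|\xi^*\|_1/N$.

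**A Loss for Vote Counts.** Averaging the DPO loss over the votes does not help with corruption. That average is affine in $y/m$, so its expectation under a logit shift is the same for every $m$. We instead compare the observed count with a count simulated from the model:
$$\psi(y,u)=\mathbb P_{Y\sim P_u}(Y>y)-\mathbb P_{Y\sim P_u}(Y<y),\qquad \ell(y,u)=\int_0^u\psi(y,t)\,dt.\tag{3}$$
A gradient step needs only two binomial tail probabilities.

**Proposition 1.** *The loss $\ell(y,\cdot)$ is convex and 1-Lipschitz. For $m=1$, it equals the logistic loss $-\log\sigma((2y-1)u)$ up to a constant. If $m\to\infty$ and $y/m\to\sigma(u^*)$, it converges to $|u-u^*|-|u^*|$.*

With $\mathcal L_N(r)=\frac1N\sum_i\ell(y_i,\Delta_r(z_i))$, our objective is
$$\textbf{(Offline RLHF-Vote):}\qquad\min_{r\in\mathcal R}\ \Big\{\mathcal L_N(r)+\eta\max_\pi V(\pi,r)\Big\}.\tag{4}$$

**Remark:** Problem (4) is convex. Its pessimistic term comes from Liu et al. (2024) and Cen et al. (2024), in the length-regularized form of Chen et al. (2025). The statistic $\psi$ is a centered mid-$p$ value (Lancaster, 1961), and its negative is the residual of Li and Shepherd (2012). Bounded scores that are conditionally unbiased are a classical tool in robust regression (Künsch et al., 1989).

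### 3.2 Our Offline DPO-Vote Algorithm

If $\pi=\pi_r$, then $\Delta_r(z_i)$ equals
$$u_i^\pi=\omega(|a_i|-|a_i'|)+\beta\log\frac{\pi(a_i|x_i)\,\pi_{\rm ref}(a_i'|x_i)}{\pi(a_i'|x_i)\,\pi_{\rm ref}(a_i|x_i)}.$$
By (2), a reward $r$ solves (4) exactly when $\pi_r$ solves the following problem.

> **Algorithm 1: Offline DPO-Vote**
>
> 1. **Inputs:** $\beta,\eta,\omega$, the policy $\pi_{\rm ref}$, and data $\{z_i,y_i\}_{i=1}^N$.
> 2. **Output:**
> $$\widehat\pi\in\arg\min_{\pi\in\Pi_{\mathcal R}}\ \frac1N\sum_{i=1}^N\ell(y_i,u_i^\pi)-\beta\eta\,\mathbb E_{x\sim\rho,\,a'\sim\pi_{\rm base}}[\log\pi(a'|x)].$$

The last expectation involves no labels. We treat it as exact, as does the offline theorem of Chen et al. (2025).

### 3.3 Generalization Analysis of Offline DPO-Vote

Let $\mathcal N\subset\mathcal R$ be a $(1/N)$-cover of $\mathcal R$ in the supremum norm. Let $\mathfrak R_N=\mathbb E\sup_{r\in\mathcal R}\frac1N\sum_i\zeta_i\Delta_r(z_i)$ be the Rademacher complexity, where the $\zeta_i$ are independent uniform signs. For $\delta\in(0,1/3]$, define
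$$\bar\epsilon=\epsilon+\min\Big\{\frac{17\log(|\mathcal N|/\delta)}N,\ \ \mathfrak R_N+\sqrt{\frac{\log(1/\delta)}N}\Big\}.\tag{5}$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $C\ge1$ and $0<\eta\le1/(8C)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for every policy $\pi\le C\pi_b$,*
$$J(\pi)-J(\widehat\pi)\le\frac{2\kappa\bar\epsilon}\eta+\frac{8\kappa\eta C}{\sqrt m}.\tag{6}$$
*In particular, if $\pi_{r^*}\le C\pi_b$ and $\eta=\min\{\frac1{8C},\frac12(\bar\epsilon\sqrt m/C)^{1/2}\}$, then*
$${\rm Gap}(\widehat\pi)\le16\kappa C\bar\epsilon+8\kappa\frac{\sqrt{C\bar\epsilon}}{m^{1/4}}.\tag{7}$$

**Comparison with Existing Works.** For $m=1$, (7) recovers the dependence on $N$ and on the corruption level obtained by Chen et al. (2025), now against an adaptive adversary. Our density-ratio coverage condition is stronger than their mean-square condition. For $m\ge(C\epsilon)^{-2}$, (7) gives the linear dependence that Weng et al. (2026) obtain for randomly placed corruption.

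**Cost of Repeated Votes.** Fix the total number of votes $T=mN$, and take $\eta=1/(8C)$, which requires no knowledge of $\epsilon$.

Suppose $\mathfrak R_N\le\sqrt{d/N}$, with $\log(1/\delta)\le d\le T/C^2$. Choosing $m\asymp\sqrt{T/d}/C$ in (6) gives
$${\rm Gap}(\widehat\pi)=O\big(\kappa[C\epsilon+\sqrt C(d/T)^{1/4}]\big).$$
The second term is what (7) gives under this complexity bound for $T$ clean single votes. Regrouping the same label budget thus removes $\sqrt\epsilon$ at no cost in the bound.

If instead $\log(|\mathcal N|/\delta)\le d\le T/C$, choosing $m\asymp(T/(Cd))^{2/3}$ gives error $O(\kappa[C\epsilon+(Cd/T)^{1/3}])$.

**Technical Novelty.** The expected slope of $\ell$ at margin $t$, when the true margin is $u$, has magnitude at least ${\rm TV}(P_t,P_u)$ (Lemma 2). No score bounded by 1 and unbiased at $t$ can have expectation above $2\,{\rm TV}(P_t,P_u)$ in magnitude. The excess risk therefore dominates a Huber (1964) function whose quadratic zone has width of order $m^{-1/2}$. Meanwhile, one flipped vote changes a loss difference by only $O(\kappa/m)$. The linear and quadratic zones produce the two terms of (7).

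## 4 Our Online DPO-Vote Algorithm

In the online setting, the learner sees a fresh prompt, chooses two responses, and receives a possibly corrupted count of $m$ votes. Following Xie et al. (2024) and Chen et al. (2025), define the coverability coefficient
$$G_{\rm on}=\inf_{\nu\in\Pi_{\mathcal R}}\ \sup_{x,\,a,\,\pi\in\Pi_{\mathcal R}}\frac{\pi(a|x)}{\nu(a|x)}.$$
We explore with the normalized maximum likelihood distribution (Shtarkov, 1987) of $\Pi_{\mathcal R}$. It does not depend on the labels, so the adversary cannot steer it.

> **Algorithm 2: Online DPO-Vote**
>
> 1. **Inputs:** $\beta,\omega,\pi_{\rm ref}$. Set $\nu(a|x)\propto\max_{r\in\mathcal R}\pi_r(a|x)$.
> 2. For $i=1,\dots,N$, observe $x_i$, draw $a_i\sim\nu(\cdot|x_i)$ and $a_i'\sim\pi_{\rm ref}(\cdot|x_i)$, and receive $y_i$.
> 3. **Output:** $\widehat\pi\in\arg\min_{\pi\in\Pi_{\mathcal R}}\sum_i\ell(y_i,u_i^\pi)$.

Since $-\log\pi_r(a|x)$ is convex in $r$, computing $\nu(\cdot|x)$ takes $|\mathcal A|$ convex problems.

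**Theorem 2.** *Suppose Assumption 1 holds, and consider either of the following settings.*

*(a) Online: $\widehat\pi$ is the output of Algorithm 2, the adversary has the budget of Assumption 2, and $C=G_{\rm on}$.*

*(b) Offline with known $\pi_b$: Assumption 2 holds, $\pi_{r^*}\le C\pi_b$, $\widehat r$ minimizes $\mathcal L_N$ over $\mathcal R$, and $\widehat\pi$ maximizes $V(\pi,\widehat r)$ subject to $\pi\le C\pi_b$.*

*Then, with probability at least $1-\delta$,*
$${\rm Gap}(\widehat\pi)\le32\kappa C\bar\epsilon+\min\Big\{12\kappa\frac{\sqrt{C\bar\epsilon}}{m^{1/4}},\ \frac{256\kappa^2C\bar\epsilon}{\beta\sqrt m}\Big\}.$$

**Remark:** Algorithm 2 needs to know neither $\epsilon$ nor $G_{\rm on}$. The term containing $\beta$ uses the curvature of the KL penalty, as in the fast rates of Zhao et al. (2024) for clean data.

## 5 Our Lower Bounds

Any lower bound beyond the first term of (1) must restrict computation. Minimum distance estimators (Yatracos, 1985), which search over pairs of candidates, already estimate preference probabilities to $L_1$ error $O(\epsilon)$ from single votes. We consider two restrictions.

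### 5.1 Learners That Minimize Losses

An *optimizer* for $\mathcal R$ receives any continuous objective $\Psi:[0,R]^{\mathcal X\times\mathcal A}\to\mathbb R$ and returns a local minimizer of $\Psi$ on $\mathcal R$. For convex $\Psi$, this is a global minimizer.

A *loss-minimizing learner* knows $\rho,\pi_{\rm ref},\beta,\omega$ and $\epsilon$, and accesses $\mathcal R$ only through an optimizer. It may choose its objectives adaptively, use unlimited computation between calls, and output any policy. This model includes DPO, offline DPO-COV and our algorithms. It also includes nonconvex variants trained to a local minimum.

**Theorem 3.** *Let $C\ge2$ and $m,N\ge1$ be integers. Let $d\ge3$, $0<\epsilon\le1/C$, $0<\beta\le1/(16\log C)$ and $\omega\ge0$. For every offline or online loss-minimizing learner that makes at most $e^d$ calls, there are an instance, an optimizer and an adversary with the following properties.*

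1. *Assumption 1 holds with $R=1$, and $\mathfrak R_N\le2\sqrt{d/N}$.*
2. *Every policy satisfies $\pi\le C\pi_b$, and $G_{\rm on}\le C$.*
3. *The adversary alters at most $\epsilon N$ comparisons.*
4. *With probability at least $4/5$,*
$${\rm Gap}(\widehat\pi)\ge10^{-4}\Big[C\epsilon+\min\Big\{\frac{\sqrt{C\epsilon}}{m^{1/4}},\ \frac{C\epsilon}{\beta\sqrt m\log C}\Big\}\Big].$$

**Remark:** By Theorem 2, the same instances can be learned with vanishing error from clean single votes as $N\to\infty$. For $m=1$, the attack is a logit shift with $|\xi_i^*|\le2$ on at most $\epsilon N$ comparisons. For small $\beta$, no loss-minimizing learner can therefore improve the term $\sqrt{\|\xi^*\|_1/N}$ of Chen et al. (2025), once the noise may depend on the comparison.

### 5.2 Statistical Query Learners for Linear Rewards

Now let $\mathcal A=\{0,1\}$, and let $y$ count the votes for response 1 against response 0. This is the only informative comparison, so the offline and online settings are both covered.

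A *statistical query learner* (Kearns, 1998) knows $\mathcal R$. It submits functions $q(x,y)\in[-1,1]$ and receives their means under the corrupted distribution, up to a tolerance $\tau$. A tolerance $\tau$ corresponds to about $\tau^{-2}$ samples.

**Theorem 4.** *There are absolute constants $c,c'>0$ such that the following holds. Let $\epsilon\le c$, $\epsilon^{-8}\le D\le e^{1/\epsilon}$, $m\le\epsilon^{-2}$, $0<\beta\le1$, and $m'=m\log(1/\epsilon)$. There is a class of rewards, affine in $D$ features, that satisfies Assumption 1 with $R=10$ and has the following property.*

*For every learner making at most $e^{1/\epsilon}$ queries of tolerance $c'/(\epsilon^3D)$, there are a prompt distribution, a true reward, a corruption of at most an $\epsilon$ fraction of the counts, and valid query answers such that, with probability at least $4/5$,*
$${\rm Gap}(\widehat\pi)\ge c\Big[\epsilon+\min\Big\{\frac{\sqrt\epsilon}{(m')^{1/4}},\ \frac\epsilon{\beta\sqrt{m'}}\Big\}\Big].$$

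For this class, Theorem 2(b) with $C=2$ attains (1) from $\widetilde O(D/\epsilon)$ comparisons. When $\epsilon=D^{-a}$ for a small constant $a$, improving on (1) by more than a logarithm requires either $\exp(D^a)$ queries or the accuracy of about $D^{2-6a}$ samples.

**Comparison with Existing Works.** Long and Servedio (2010) show that label noise defeats convex potential boosters. Chen et al. (2020) prove a lower bound for minimizing one convex loss in contaminated regression. Theorem 3 allows exponentially many arbitrary objectives and is matched by an algorithm. Statistical query bounds for robust regression with Gaussian covariates appear in Diakonikolas et al. (2019, 2026) and Adil et al. (2026). Theorem 4 concerns policy value, has bounded rewards and uncorrupted prompts, and identifies the dependence on $m$.

**Technical Novelty.** Both proofs corrupt the votes so that the true margin has conditional mean zero given the whole count. Margins of size $\gamma$ move the law of the count by about $\gamma\sqrt m$ in total variation, so they contribute about $\gamma^2\sqrt m$ to this conditional mean. Rewriting a fraction $\gamma^2\sqrt m$ of comparisons with constant margin cancels that contribution, which explains the exponent $m^{-1/4}$.

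Theorem 3 combines this attack with a cone hidden on a ball, a device from oracle lower bounds for convex bodies (Lovász and Simonovits, 1992). Theorem 4 combines it with the hidden-direction method of Diakonikolas et al. (2017, 2019) and the correlation argument of Feldman et al. (2017).

## 6 Conclusion

For RLHF and DPO methods based on loss minimization, the worst-case price of adversarial corruption is given by (1). Collecting more comparisons does not lower this price. Collecting more votes on each comparison does, and the loss (3) uses those votes at the optimal rate.

**Limitations:** We assume that clean votes are independent and follow the Bradley–Terry model. We do not optimize the dependence on $R$, and we report no experiments. Theorem 3 does not cover global minimization of nonconvex objectives, and its hard class has small Rademacher complexity but a large cover. Theorem 4 leaves open the best efficient rate for linear rewards with far more than $D^2$ samples.

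# Appendix

## A Supporting Lemmas

Throughout, let
$$s=\frac{2\kappa}{\sqrt m},\qquad H(g)=\int_0^{|g|}\min\{1,t/s\}\,dt,\qquad g_r=\Delta_r-\Delta_{r^*}.$$

**Lemma 1.** *For $u,v\in[-R,R]$, we have ${\rm TV}(P_u,P_v)\ge\frac14\min\{1,|u-v|/s\}$. For all real $u$, we have ${\rm TV}(P_u,P_{-u})\le|u|\sqrt m/2$.*

*Proof.* Assume $p=\sigma(u)>q=\sigma(v)$, and let $\mu=\min\{(p-q)/2,\,m^{-1/2}\}$. The count is a sufficient statistic, so we may work with the individual votes.

Replace each vote $b\in\{0,1\}$ independently by a random sign with conditional mean $\frac{2\mu}{p-q}(b-\frac{p+q}2)\in[-1,1]$. These signs have mean $\mu$ under $u$ and mean $-\mu$ under $v$. Let $S$ be their sum and $t=\arctan(m^{-1/2})$. By data processing and symmetry,
$${\rm TV}(P_u,P_v)\ge\mathbb E_u\sin(tS)={\rm Im}\big[(\cos t+\mathrm i\mu\sin t)^m\big].$$
This complex number has modulus at least $(1+1/m)^{-m/2}\ge e^{-1/2}$. Its argument $m\arctan(\mu/\sqrt m)$ lies in $[\frac\pi4\mu\sqrt m,\,1]$, so the sine of the argument is at least $\mu\sqrt m/2$. Hence ${\rm TV}(P_u,P_v)\ge\mu\sqrt m/4$. The first claim follows from $p-q\ge|u-v|/\kappa$.

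The second claim follows from Pinsker's inequality and ${\rm KL}(P_u\|P_{-u})=mu\tanh(u/2)\le mu^2/2$. ∎

**Lemma 2.** *For $u,v\in[-R,R]$ and counts $y,y'$,*
$$\mathbb E_{Y\sim P_u}[\ell(Y,v)-\ell(Y,u)]\ge\tfrac14H(v-u),\tag{8}$$
$$\big|[\ell(y,v)-\ell(y,u)]-[\ell(y',v)-\ell(y',u)]\big|\le\frac{2\kappa|y-y'|}{m+1}.\tag{9}$$

*Proof.* By (3),
$$\mathbb E_{Y\sim P_u}\psi(Y,t)=\sum_{j>k}\big[P_t(j)P_u(k)-P_t(k)P_u(j)\big].$$
Let $t>u$. The ratio $P_t(j)/P_u(j)$ increases with $j$. Hence every summand is nonnegative, and $A=\{j:P_t(j)\ge P_u(j)\}$ is an upper interval. Keeping only the terms with $j\in A$ and $k\notin A$ gives the lower bound
$$P_t(A)P_u(A^c)-P_t(A^c)P_u(A)=P_t(A)-P_u(A)={\rm TV}(P_t,P_u).$$
The sum is antisymmetric in $(t,u)$, so it is at most $-{\rm TV}(P_t,P_u)$ for $t<u$. Integrating from $u$ to $v$ and applying Lemma 1 proves (8).

For (9), note that $\psi(y,t)-\psi(y+1,t)=P_t(y)+P_t(y+1)$. The substitution $q=\sigma(t)$ gives
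$$\int_{-R}^RP_t(y)\,dt\le\kappa\int_0^1\binom myq^y(1-q)^{m-y}\,dq=\frac\kappa{m+1}.$$
This proves (9) for adjacent counts. The triangle inequality gives the general case. ∎

**Lemma 3.** *For $t\in[0,1]$ and all $g$, we have $t|g|\le H(g)+st^2/2$. For $|g|\le2R$, we have $g^2\le4\kappa H(g)$.*

*Proof.* First, $t|g|-H(g)\le\int_0^{st}(t-w/s)\,dw=st^2/2$. Second, $H(g)=g^2/(2s)$ for $|g|\le s$, and $H(g)\ge|g|/2$ otherwise. Thus $g^2\le2\max\{s,|g|\}H(g)\le4\kappa H(g)$. ∎

**Lemma 4.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every $r\in\mathcal R$ satisfies*
$$\mathcal L_N(r)-\mathcal L_N(r^*)\ge\tfrac18\,\mathbb EH(g_r(z))-2\kappa\bar\epsilon,$$
*where $z$ is a fresh comparison.*

*Proof.* Let $X_r=\ell(y^\circ,\Delta_r(z))-\ell(y^\circ,\Delta_{r^*}(z))$, and let $\overline X_r$ be its average over the clean sample. By (9), for every admissible corruption,
$$\mathcal L_N(r)-\mathcal L_N(r^*)\ge\overline X_r-2\kappa\epsilon.$$
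By (8), $\mathbb EX_r\ge\frac14\mathbb EH(g_r)\ge0$. It therefore suffices to show that $\overline X_r\ge\frac12\mathbb EX_r-2\kappa(\bar\epsilon-\epsilon)$ for all $r$. The minimum in (5) is deterministic, so we may treat its two entries separately.

*Covering bound.* We have $|X_r|\le|g_r|\le2R$, so Lemma 3 gives $\mathbb EX_r^2\le16\kappa\,\mathbb EX_r$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$\mathbb E\exp\Big(-\frac{X_r}{32\kappa}\Big)\le\exp\Big(-\frac{\mathbb EX_r}{64\kappa}\Big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\overline X_r\ge\tfrac12\mathbb EX_r-\frac{32\kappa\log(|\mathcal N|/\delta)}N\qquad\text{for all }r\in\mathcal N.$$
Moving $r$ to its nearest point of $\mathcal N$ changes $X_r$ by at most $2/N$. The bound thus extends to $\mathcal R$ at an additional cost of $3/N\le2\kappa\log(|\mathcal N|/\delta)/N$.

*Rademacher bound.* The contraction inequality (Ledoux and Talagrand, 1991) states that $\mathbb E\sup_{t\in\mathcal T}\sum_i\zeta_i\phi_i(t_i)\le\mathbb E\sup_{t\in\mathcal T}\sum_i\zeta_it_i$ for bounded $\mathcal T\subset\mathbb R^N$ and 1-Lipschitz functions $\phi_i$. Together with symmetrization, it gives $\mathbb E\sup_r(\mathbb EX_r-\overline X_r)\le2\mathfrak R_N$. By the bounded differences inequality, with probability at least $1-\delta$, this supremum exceeds its mean by at most $3R\sqrt{\log(1/\delta)/N}$. Since $3R\le2\kappa$, the claim follows. ∎

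**Lemma 5.** *Let $\epsilon$ be sufficiently small and $m\le\epsilon^{-2}$. Set $m'=m\log(1/\epsilon)$, $B=\sqrt{10/\epsilon}$ and $\gamma^2=\epsilon/(300\sqrt{m'})$. There are random variables $U\in[-1,1]$ and $Y^\circ,Y\in\{0,\dots,m\}$ such that:*

*(a) $Y^\circ\mid U\sim P_U$, and $\mathbb P(Y\ne Y^\circ)\le\epsilon/2$.*

*(b) $\mathbb E[U|Y]=\mathbb E[U^3|Y]=0$, and $\mathbb E[U^2|Y]=B^{-2}$.*

*(c) The density of $U$ lies between $\epsilon/40$ and $1/\gamma$ on $[-1,1]$, and is at least $1/(4\gamma)$ on $[-\gamma,\gamma]$.*

*Proof.* We build a main component and then add a small correction.

*Main component.* Draw $U$ uniformly from $[-\gamma,\gamma]$ and $Y^\circ\sim P_U$. Call a count $y$ extreme if $|2y-m|>4\sqrt{m'}$. Set $Y=0$ if $Y^\circ$ is extreme, and $Y=Y^\circ$ otherwise. Given $U$, the mean of $2Y^\circ-m$ has magnitude at most $m\gamma/2\le\sqrt m$. By Hoeffding's inequality, $Y^\circ$ is extreme with probability at most $2\epsilon^{4.5}$.

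Let $\mu_y$ be the law of $U$ restricted to $\{Y=y\}$, and let $q_y$ be its mass. Let $\mathsf L_1(u)=u$ and $\mathsf L_3(u)=(5u^3-3u)/2$. These Legendre polynomials are odd and orthogonal on $[-1,1]$. They satisfy $\int_{-1}^1\mathsf L_j^2=2/(2j+1)$ and $|\mathsf L_j(u)|\le\min\{1,\frac32|u|\}$.

The event that $Y^\circ$ is extreme has the same probability under $u$ and $-u$, so it contributes nothing to $\int\mathsf L_j\,d\mu_y$. For a count that is not extreme and $|u|\le\gamma$,
$$\frac{|P_u(y)-P_{-u}(y)|}{P_u(y)+P_{-u}(y)}=\Big|\tanh\frac{u(2y-m)}2\Big|\le2\gamma\sqrt{m'}.$$
Pairing $u$ with $-u$ gives, for $j=1,3$,
$$\Big|\int\mathsf L_j\,d\mu_y\Big|\le3\gamma^2\sqrt{m'}\,q_y=\frac{\epsilon q_y}{100}.$$

*Correction.* On $[-1,1]$, define
$$k_y(u)=b_y-\sum_{j\in\{1,3\}}\frac{2j+1}2\,\mathsf L_j(u)\int\mathsf L_j\,d\mu_y,\qquad b_y=\frac{B^{-2}q_y-\int u^2d\mu_y}{2/3-2B^{-2}}.$$
Since $\gamma^2\le B^{-2}/3$ and $B^{-2}\le1/12$, we have $b_y\in[\epsilon q_y/10,\,\epsilon q_y/5]$. Hence $k_y(u)\in[\epsilon q_y/20,\,\epsilon q_y/4]$.

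By construction, the measure $\mu_y+k_y(u)\,du$ has zero first and third moments. Its second moment is $B^{-2}$ times its mass. Normalize these measures jointly to obtain the law of $(U,Y)$, which proves (b).

The added mass is $\sum_y2b_y\le0.4\epsilon$. On the added component, draw $Y^\circ\sim P_U$ afresh. This proves (a), and the bounds on $k_y$ prove (c). ∎

## B Proof of Proposition 1

The law $P_u$ is stochastically increasing in $u$. Hence $\psi(y,\cdot)$ is nondecreasing with values in $[-1,1]$, which proves the first claim.

For $m=1$, we have $\psi(1,u)=-\sigma(-u)$ and $\psi(0,u)=\sigma(u)$. These are the derivatives of the logistic loss.

If $y/m\to\sigma(u^*)$, the law of large numbers gives $\psi(y,t)\to{\rm sign}(t-u^*)$ for $t\ne u^*$. Dominated convergence gives the last claim. ∎

## C Proof of Theorem 1

Write $\widehat\pi=\pi_{\widehat r}$, where $\widehat r$ solves (4). Let $r_t=\widehat r+t(r^*-\widehat r)\in\mathcal R$ for $t\in[0,1]$. Differentiating (2) shows that $t\mapsto V(\pi_{r_t},r_t)$ has derivative $V(\widehat\pi,r^*)-V(\widehat\pi,\widehat r)$ at $t=0$. By convexity,
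$$\mathcal L_N(r_t)-\mathcal L_N(\widehat r)\le t\,[\mathcal L_N(r^*)-\mathcal L_N(\widehat r)].$$
Optimality of $\widehat r$ therefore implies
$$V(\widehat\pi,\widehat r)-V(\widehat\pi,r^*)\le\frac{\mathcal L_N(r^*)-\mathcal L_N(\widehat r)}\eta.\tag{10}$$

Fix $\pi\le C\pi_b$ and let $w(z)=\pi(a|x)/\pi_b(a|x)$. Then $0\le w\le C$ and $\mathbb Ew^2\le C$. On the event of Lemma 4,
$$\begin{aligned}J(\pi)-J(\widehat\pi)&\overset{(a)}\le V(\pi,r^*)-V(\pi,\widehat r)+\frac{\mathcal L_N(r^*)-\mathcal L_N(\widehat r)}\eta\\&\overset{(b)}\le\mathbb E\Big[w|g_{\widehat r}|-\frac{H(g_{\widehat r})}{8\eta}\Big]+\frac{2\kappa\bar\epsilon}\eta\\&\overset{(c)}\le4\eta s\,\mathbb Ew^2+\frac{2\kappa\bar\epsilon}\eta.\end{aligned}$$
Here (a) uses (10) and $V(\widehat\pi,\widehat r)\ge V(\pi,\widehat r)$, (b) uses Lemma 4, and (c) uses Lemma 3 with $t=8\eta w\le1$. This proves (6), and substituting the stated $\eta$ proves (7). ∎

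## D Proof of Theorem 2

**Reduction of (a) to (b).** The definition of $G_{\rm on}$ implies $\sum_a\max_r\pi_r(a|x)\le G_{\rm on}$ for every $x$. Hence $\pi_r\le G_{\rm on}\nu$ for all $r\in\mathcal R$. Setting (a) is therefore the case of (b) with $\pi_b=\nu$ and $\pi_{\rm base}=\pi_{\rm ref}$, in which the constraint on $\widehat\pi$ is inactive.

**Proof of (b).** Since $\mathcal L_N(\widehat r)\le\mathcal L_N(r^*)$, Lemma 4 gives $\mathbb EH(g_{\widehat r})\le16\kappa\bar\epsilon$.

Let $w=(\widehat\pi-\pi_{r^*})/\pi_b$, so that $|w|\le C$. The policy $\pi_{r^*}$ is feasible, so $V(\widehat\pi,\widehat r)\ge V(\pi_{r^*},\widehat r)$. For $0<t\le1/C$, Lemma 3 then gives
$${\rm Gap}(\widehat\pi)\le\mathbb E[w\,g_{\widehat r}]\le\frac{16\kappa\bar\epsilon}t+\frac{\kappa t}{\sqrt m}\,\mathbb Ew^2.\tag{11}$$

We bound $\mathbb Ew^2$ in two ways. First, $\mathbb Ew^2\le C\,\mathbb E|w|\le2C$. Taking $t=\min\{1/C,\,(8\bar\epsilon\sqrt m/C)^{1/2}\}$ yields
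$${\rm Gap}(\widehat\pi)\le16\kappa C\bar\epsilon+12\kappa\sqrt{C\bar\epsilon}\;m^{-1/4}.$$

Second, $(\sqrt{\widehat\pi}+\sqrt{\pi_{r^*}})^2\le4C\pi_b$. By (2),
$$\mathbb Ew^2\le4C\,\mathbb E_x\sum_a\big(\sqrt{\widehat\pi}-\sqrt{\pi_{r^*}}\big)^2\le4C\,\mathbb E_x{\rm KL}[\widehat\pi\|\pi_{r^*}]=\frac{4C}\beta\,{\rm Gap}(\widehat\pi).$$
With $t=\min\{1/C,\,\beta\sqrt m/(8\kappa C)\}$, the last term of (11) is at most ${\rm Gap}(\widehat\pi)/2$. Therefore
$${\rm Gap}(\widehat\pi)\le\frac{32\kappa\bar\epsilon}t\le32\kappa C\bar\epsilon+\frac{256\kappa^2C\bar\epsilon}{\beta\sqrt m}.\qquad∎$$

## E Proof of Theorem 3

An offline learner is an online learner that draws its responses from $\pi_b$ and $\pi_{\rm base}$, so we consider online learners. We construct a random instance and average at the end.

**Step 1: The instance.** Let $\rho$ be uniform on $n$ prompts, where $n\ge20N^2$ is sufficiently large. Take $C$ responses of equal length, and let $\pi_{\rm ref}=\pi_b=\pi_{\rm base}$ be uniform. Set
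$$p=\frac{C\epsilon}{40},\qquad\alpha=\frac p{2\sqrt m},\qquad\gamma=\max\{4\beta\log C,\sqrt{2\alpha}\}\le\frac14,\qquad\theta=\frac\alpha{\gamma^2}\le\frac12.$$

Independently for each prompt $x$, draw a uniform response $A_x$ and an independent symmetric variable $F_x$. The magnitude $|F_x|$ equals $\gamma$ with probability $\theta$, equals $1/2$ with probability $p$, and is zero otherwise. Put $f(x,a)=F_x\mathbf 1\{a=A_x\}$.

Let $\mathcal B$ be the centered Euclidean ball of radius $\sqrt d$ in $\mathbb R^{\mathcal X\times\mathcal A}$, and let $\mathcal K=[-\frac12,\frac12]^{\mathcal X\times\mathcal A}$. Define
$$r^*=\tfrac12+f,\qquad\mathcal R=\tfrac12+\big({\rm conv}(\mathcal B\cup\{f\})\cap\mathcal K\big).$$
Assumption 1 holds with $R=1$. Property 2 holds because the uniform policy belongs to $\Pi_{\mathcal R}$.

Let $W=\sum_i\zeta_i(\mathbf e_{x_i,a_i}-\mathbf e_{x_i,a_i'})$, where the $\mathbf e_{x,a}$ are the coordinate vectors. For any comparisons,
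$$N\mathfrak R_N\le\sqrt d\,\mathbb E\|W\|+\mathbb E|\langle W,f\rangle|\le\sqrt{2dN}+\tfrac12\sqrt N\le2\sqrt{dN}.$$
This proves property 1.

**Step 2: The adversary.** Consider the signed measure $M=\frac{2\theta\gamma}p(P_{-\gamma}-P_\gamma)$. Its positive and negative parts $M^\pm$ have the same mass $\mu$. By Lemma 1, $\mu\le\theta\gamma^2\sqrt m/p=1/2$. Define the probability laws
$$Q_\pm=M^\pm+(1-\mu)\,{\rm Unif}\{0,\dots,m\}.$$
They satisfy
$$\theta\gamma(P_\gamma-P_{-\gamma})+\tfrac p2(Q_+-Q_-)=0.\tag{12}$$

Whenever the true margin is $\pm1/2$, the adversary replaces the count by a draw from $Q_\pm$. It stops after $\lfloor\epsilon N\rfloor$ replacements, which gives property 3. For $m=1$, we have $Q_\pm(1)\in[1/4,3/4]$, so each replacement is a logit shift of magnitude below 2.

Consider any pair $(a,a')$ on a new prompt $x$, while the adversary is active. We claim that the reported count $y$ satisfies
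$$\mathbb E[f(x,b)\mid y]=0\qquad\text{for every }b\in\mathcal A.\tag{13}$$
It suffices to show that $\mathbb E[F_x\mathbf 1\{y=k\}\mid A_x=b]=0$ for each $k$. If $a=a'$ or $b\notin\{a,a'\}$, then $y$ is conditionally independent of the symmetric variable $F_x$. Otherwise this expectation equals $\pm\frac12$ times the left side of (12), evaluated at $k$. This proves (13).

**Step 3: The optimizer.** Suppose $v=(1-t)v_0+tf$, with $v_0\in\mathcal B$ and $t\in[0,1]$, lies outside $\mathcal B$. Then $\|v\|^2$ is a convex combination of $\langle v,v_0\rangle<\|v\|^2$ and $\langle v,f\rangle$. Hence $\langle v,f\rangle\ge\|v\|^2>d$. So $\mathcal R-\frac12$ coincides with $\mathcal B\cap\mathcal K$ on the open half-space $\{v:\langle v,f\rangle<d\}$.

Given $\Psi$, choose a minimizer $u$ of $\Psi(\frac12+\cdot)$ on $\mathcal B\cap\mathcal K$, by a rule that does not depend on $f$. If $\langle u,f\rangle<d$, then $\frac12+u$ is a local minimizer on $\mathcal R$, and the optimizer returns it. Otherwise the optimizer returns a global minimizer on $\mathcal R$.

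**Step 4: An ideal experiment.** Modify the experiment in three ways: prompts are drawn without replacement, the adversary never stops, and the optimizer always returns $\frac12+u$.

In this experiment, the optimizer's answers depend only on the queries. Each count depends only on one new row $f(x,\cdot)$ and the chosen pair. Conditionally on the learner's history, including its own randomness, the rows are therefore independent. By (13), they all have mean zero, and rows of unseen prompts keep their original law.

Couple the two experiments so that they agree unless one of the following events occurs.

- *A prompt repeats.* This has probability at most $N^2/n\le1/20$.
- *The ideal adversary makes more than $\epsilon N$ replacements.* Each comparison is replaced with probability at most $2p/C=\epsilon/20$. By Markov's inequality, this event has probability at most $1/20$.
- *Some ideal answer has $\langle u,f\rangle\ge d$.* Given the history, $\langle u,f\rangle$ is a sum over prompts of independent centered terms bounded by $\|u(x,\cdot)\|/2$. Since $\|u\|^2\le d$, Hoeffding's inequality bounds the probability by $e^{-2d}$ for each call. Over all calls, it is at most $e^{-d}\le1/20$.

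**Step 5: The generalization error.** Define
$$\phi(t)=\beta\log\frac{C-1+e^{t/\beta}}C.$$
We have $\phi(t)\ge t-\beta\log C$, and Jensen's inequality gives $\phi(-t)\ge-t/C$. Thus $\phi(t)+\phi(-t)\ge t/4$ for $t\ge4\beta\log C$. It follows that
$$\mathbb E\phi(F_x)\ge\frac{\theta\gamma}8+\frac p{16}\ge\frac{\theta\gamma+p}{16}.$$

The contribution of prompt $x$ to $n\,{\rm Gap}(\widehat\pi)$ is nonnegative, and is at least
$$\phi(F_x)-\langle\widehat\pi(\cdot|x),f(x,\cdot)\rangle.$$
In the ideal experiment, condition on the final history. For the $n-N$ unseen prompts, these lower bounds are independent, lie in $[-1,1]$, and have mean $\mathbb E\phi(F_x)$. For sufficiently large $n$, Hoeffding's inequality gives ${\rm Gap}(\widehat\pi)\ge(\theta\gamma+p)/20$ with probability at least $19/20$.

By Step 4, the same bound holds in the real experiment with probability at least $4/5$, averaged over $f$. Hence it holds with this probability for some fixed $f$. Finally,
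$$\theta\gamma=\frac\alpha\gamma=\min\Big\{\sqrt{\frac{C\epsilon}{160\sqrt m}},\ \frac{C\epsilon}{320\,\beta\sqrt m\log C}\Big\},$$
which proves property 4. ∎

## F Proof of Theorem 4

Take $B,\gamma$ and $(U,Y^\circ,Y)$ from Lemma 5. Throughout, $\epsilon$ is below a sufficiently small absolute constant.

**Step 1: The instances.** Choose a set $\mathcal V$ of $\lceil e^{4B^2}\rceil$ unit vectors in $\mathbb R^D$ whose pairwise inner products have magnitude at most $5B/\sqrt D$. Such a set exists because two normalized random sign vectors violate this bound with probability at most $2e^{-12.5B^2}$. Define
$$\mathcal X=\{x\in\mathbb R^D:|\langle v,x\rangle|\le5B\text{ for all }v\in\mathcal V\},\qquad r_v(x,a)=5+\frac{a\langle v,x\rangle}B.$$
The class $\mathcal R=\{r_v:v\in{\rm conv}\,\mathcal V\}$ satisfies Assumption 1 with $R=10$. The two responses have equal length, and $\pi_{\rm ref}$ is uniform.

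For $v\in\mathcal V$, let $\mathbb P_v$ be the law of $(x,Y)$, where $x=BUv+G$ and $G\sim N(0,I-vv^\top)$ is independent of $(U,Y^\circ,Y)$. A Gaussian tail bound gives
$$\mathbb P_v(x\notin\mathcal X)\le2|\mathcal V|e^{-8B^2}\le\delta_0:=4e^{-4B^2}.$$
Instance $v$ has true reward $r_v$, and its data law is $\mathbb P_v$ conditioned on $x\in\mathcal X$. Its true margin is $U$. By Lemma 5(a), $Y^\circ$ is a clean count, and $Y\ne Y^\circ$ with probability at most $\epsilon$.

Extend functions on $\mathcal X$ by zero to $\mathbb R^D$. Conditioning on $\mathcal X$ changes the mean of any $[-1,1]$-valued function by at most $2\delta_0$.

**Step 2: Correlation bounds.** Under the reference law $\mathbb P_0$, let $x\sim N(0,I)$ be independent of $Y$. Let $\Lambda_v=d\mathbb P_v/d\mathbb P_0$, which depends only on $\langle v,x\rangle$ and $y$. Define
$$K_v^{(4)}=\Lambda_v-1,\qquad K_v^{(1)}=\frac{\langle v,x\rangle}B\,\Lambda_v.$$

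Let $h_j$ be the orthonormal Hermite polynomials. The recurrence $\sqrt{j+1}\,h_{j+1}(z)=zh_j(z)-\sqrt j\,h_{j-1}(z)$ gives $|h_j|\le(2B)^j$ on $[-B,B]$.

For fixed $y$, the Hermite coefficients of $\Lambda_v$ are $\mathbb E[h_j(BU)|Y=y]$, and those of $K_v^{(1)}$ are $\mathbb E[Uh_j(BU)|Y=y]$. By Lemma 5(b), for $k\in\{1,4\}$, the coefficients of $K_v^{(k)}$ vanish in degrees below $k$.

Put $t=20B^3/\sqrt D$, so that $D^{-1/2}\le t\le1/2$ and $t=O(\epsilon^{5/2})$. The identity
$$\mathbb E_0[h_i(\langle v,x\rangle)h_j(\langle v',x\rangle)]=\mathbf 1\{i=j\}\langle v,v'\rangle^j$$
gives, for distinct $v,v'\in\mathcal V$,
$$\big|\mathbb E_0[K_v^{(k)}K_{v'}^{(k)}]\big|\le\sum_{j\ge k}t^j\le2t^k.\tag{14}$$

Next, let $\mathsf p(u,y)\le1/\gamma$ be the joint density of $(U,Y)$. The density of $N(0,B^{-2})$ is at least $e^{-B^2/2}$ on $[-1,1]$. Therefore
$$\mathbb E_0[(K_v^{(k)})^2]\le\mathbb E_0\Lambda_v^2\le e^{B^2/2}\sum_{y}\int\frac{\mathsf p(u,y)^2}{\mathbb P(Y=y)}\,du\le\frac{(m+1)e^{B^2/2}}\gamma\le e^{B^2},\tag{15}$$
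where the sum runs over counts of positive probability.

**Step 3: Each query detects few instances.** Fix $q$ with $|q|\le1$, and let $S=\{v\in\mathcal V:\mathbb E_0[qK_v^{(k)}]>2t^{k/2}\}$. By the Cauchy–Schwarz inequality, (14) and (15),
$$4t^k|S|^2\le\mathbb E_0\Big(\sum_{v\in S}K_v^{(k)}\Big)^2\le|S|e^{B^2}+2t^k|S|^2.$$
Hence $|S|\le e^{B^2}/(2t^k)$. Applying this also to $-q$ shows that
$$\big|\mathbb E_0[qK_v^{(k)}]\big|\le2t^{k/2}\tag{16}$$
for all but $e^{B^2}t^{-k}\le e^{B^2}D^2\le e^{2B^2}$ vectors $v\in\mathcal V$.

Set the tolerance to $\tau=3t^2$. This equals $c'/(\epsilon^3D)$ for an absolute constant $c'$, and is at least $2t^2+2\delta_0$. In each instance, answer a query $q$ by $\mathbb E_0q$ whenever that answer is valid, and by its exact mean otherwise.

Fix the learner's randomness and run it with the answers $\mathbb E_0q$. This determines its queries and its output $\widehat\pi$. Apply (16) with $k=4$ to each query, and with $k=1$ to $q_0=\widehat\pi(1|\cdot)-\frac12$. At most $(e^{1/\epsilon}+1)e^{2B^2}\le|\mathcal V|/5$ vectors are excluded. For every remaining $v$, all the answers are valid and $|\mathbb E_v[q_0U]|\le2\sqrt t$.

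**Step 4: The generalization error.** Measure values relative to the reward of response 0. On a prompt with margin $U$, the optimal regularized value is $U/2+\beta\log\cosh(U/(2\beta))$. The value of $\widehat\pi$ is at most $\widehat\pi(1|x)U$. Hence every remaining instance satisfies
$${\rm Gap}(\widehat\pi)\ge\mathbb E\Big[\beta\log\cosh\frac U{2\beta}\Big]-2\sqrt t-4\delta_0.$$

Use $\log\cosh w\ge\frac13\min\{w^2,|w|\}$, Lemma 5(c) and $\beta\le1$. The expectation is then at least an absolute constant times
$$\epsilon+\min\{\gamma,\ \gamma^2/\beta\}.$$
The subtracted terms are $O(\epsilon^{5/4})$, and are absorbed for small $\epsilon$.

Averaging over the learner's randomness gives one $v$ for which the bound holds with probability at least $4/5$. Substituting $\gamma^2=\epsilon/(300\sqrt{m'})$ completes the proof. ∎
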